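# How Much Can the Network Matter in a Consensus Auction? Exponential Separations and a Matching Upper Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how much the convergence time of the auction-based consensus protocol can change when the assignment problem is kept fixed and only the communication graph is replaced. The protocol starts from zero prices and uses a fixed increment ϵ. For every ordered pair of distinct strongly connected digraphs on $n\ge14$ agents, we show that the worst-case ratio of the two convergence times is $2^n$ up to a factor polynomial in $n$. Thus no graph is at least as fast as another on all instances, and adding any single link slows the protocol exponentially on some instance. The upper bound depends on neither the benefits nor ϵ. The instances for the lower bound have a benefit range exponentially larger than ϵ, which is unavoidable. We also give a planar sensor dispatch problem on which bidding lasts $n$ rounds on a directed cycle and $2^{n-2}+1$ rounds on the complete graph.**

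## I. INTRODUCTION

The auction algorithm of Bertsekas [1] matches $n$ agents to $n$ objects by letting unassigned agents raise prices. It remains correct when bids are based on outdated prices [2], which makes it attractive for networks of robots and sensors. Zavlanos, Spesivtsev and Pappas [3] and Wongpiromsarn, You and Xie [4] removed the auctioneer by spreading prices through max-consensus. On any strongly connected graph, the resulting protocol reaches an assignment within $n\epsilon$ of the optimum.

The effect of the graph on speed is less well understood. The bound in [3] is polynomial in $n$ and in the ratio of the benefit range to ϵ, and it grows with the diameter. It is a worst case over instances, so it does not compare two graphs on the same instance. The experiments in [4] do make this comparison. On one dispatch problem with 15 sensors, the complete graph is about four to seven times faster than the cycle, and the authors expect shorter distances to give faster convergence in general.

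For linear consensus, extra links are known to be harmful in some models with delays. Even, Hendrikx and Massoulié [5] exhibit a Braess paradox for delayed gossip. Ballotta and Gupta [6] find that sparse controllers are faster when latency grows quickly enough with density. In the protocol of [4], however, every link takes one round regardless of the other links, so an added link never makes a message travel more slowly.

In this paper, we determine, up to polynomial factors, how far apart two graphs can be on one instance. Write $T_G$ for the number of bidding rounds on a strongly connected digraph $G$ and $D_G$ for its diameter. For any two distinct such graphs $G,H$ on $n\ge 14$ agents, we construct an instance with
$$T_G\ge 2^{n-3},\qquad T_H\le 8nD_H^2 .$$
Conversely, we prove that every instance satisfies
$$T_G\le 9n2^nD_G\,(T_H+n).$$
Price wars can make either time arbitrarily large for fixed $n$ [7], so it is not evident that their ratio is bounded at all. To our knowledge, neither an exponential separation nor a bound of this kind was previously known.

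Section II states the problem and Section III collects properties of the protocol. Section IV gives the separation and Section V the upper bound. Section VI realizes an exponential separation with sensors in the plane.

## II. THE COMPARISON PROBLEM

There are $n\ge2$ agents and $n$ objects. We work with real costs $C(i,j)$, the negatives of the benefits in [4]. At prices $p$, the *charge* of object $j$ to agent $i$ is $C(i,j)+p_j$. Define
$$\varphi_{ij}(p)=\min_{l\ne j}\{C(i,l)+p_l\}-C(i,j). \tag{1}$$
Then $j$ has the smallest charge for $i$ if and only if $p_j\le\varphi_{ij}(p)$.

A *network* is a strongly connected digraph without loops on the agents. Let $d_G(k,i)$ be the number of hops that information needs to travel from $k$ to $i$, and let $D_G$ be its maximum.

The protocol of [4] is as follows. Each agent keeps a *table* with one entry per object. An entry is either empty, with price 0, or a *bid*, consisting of a price and a bidder. Bids on an object are ranked by price, with ties going to the smaller bidder index. All tables start empty. In each round $t=0,1,\dots$, every agent $i$ does the following.

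1. It forms its *view*, the entrywise maximum of its own table and the tables of its in-neighbors. Let $\beta$ be the prices in the view.
2. If the view contains no bid of $i$, it takes the object $j$ of smallest charge at $\beta$ (the first, if several tie) and bids $\varphi_{ij}(\beta)+\epsilon$ on it. This price is at least $\beta_j+\epsilon$.
3. It stores the view, with the new bid if there is one, as its table.

By [4], only finitely many bids are placed. Let $T_G=T_G(C,\epsilon)$ be the number of rounds up to and including that of the last bid. The tables agree at most $D_G$ rounds later. We want to determine
$$\Gamma(G,H)=\sup_{C,\ \epsilon>0}\ \frac{T_G(C,\epsilon)}{T_H(C,\epsilon)} .$$

## III. PRELIMINARIES

The *global table at time $t$* holds the highest bid placed on each object before round $t$. Its prices are denoted by $p[t]$. Vector inequalities and maxima are entrywise, and a scalar added to a vector is added to every entry.

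*Lemma 1:* On a network of diameter $D$, the following hold.

(a) A bid placed by $k$ in round $r$ cannot appear in the view of $i\ne k$ before round $r+d(k,i)$. From that round on, the view contains it or a higher bid.

(b) A view or global table that contains a bid dominates the view from which that bid was placed.

(c) No view or global table contains two bids of one agent. If it has prices $\beta$ and contains a bid of $i$ on $j$, then
$$\beta_j\le\varphi_{ij}(\beta)+\epsilon. \tag{2}$$

(d) Every agent bids in round 0, and afterwards exactly when it sees its latest bid outranked. Any $D$ consecutive rounds in $[0,T-1]$ contain a bid. The global table at time $T$ is a one-to-one assignment.

*Proof:* Entries only increase and travel one hop per round, which gives (a). Property (b) is preserved by inserting a new bid and by taking entrywise maxima.

An agent bids again only from a view in which all its earlier bids are outranked. With (b), this gives the first claims of (c) and (d). Inequality (2) follows from (b) because $\varphi_{ij}$ is nondecreasing.

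Finally, suppose that $D$ consecutive rounds have no bid. In the last of them every view equals the global table, which therefore contains a bid of every agent. No later bid can occur. ■

Inequality (2) is the ϵ-complementary slackness condition of [1].

## IV. SEPARATING ANY TWO NETWORKS

Scaling $C$ and ϵ together does not change the sequence of bidders and objects, so we take $\epsilon=1$ in this section. The construction has three parts. A *counter* takes exponentially long if left alone. A *sweep* cuts it short. A *race* among three agents starts the sweep on $H$ but not on $G$.

### A. The Counter

The counter repeatedly corrects prices in the wrong order. The same idea underlies the exponential examples for Dijkstra's algorithm with negative lengths [8] and for asynchronous Bellman–Ford [9].

Fix $m\le n-2$ and put
$$U=2n,\qquad c_k=2^{k-1}U,\qquad Y=2^mU .$$
The counter has objects $R_1,\dots,R_m$ and $E$, *owners* $o_1,\dots,o_m$, and one further agent $b$. Given offsets $h_k$, the *level* $y_k$ of $R_k$ is its price plus $h_k$. The costs are
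$$\begin{aligned}
&C(b,R_k)=h_k, && C(b,E)=C(o_k,E)=Y,\\
&C(o_k,R_k)=h_k-c_k, && C(o_k,R_l)=h_l\quad(l>k).
\end{aligned}\tag{3}$$

*Lemma 2:* Let $1\le\ell\le m$, and call $b,o_1,\dots,o_\ell$ the *counting agents*. Suppose that $b$ bids in round $t_0$, and number the bids of the counting agents starting with this one. Assume the following.

(i) At time $t_0$, there is no bid on $E$. For each $k\le\ell$, the highest bid on $R_k$ belongs to $o_k$, and $y_k\in[c_k,c_k+2]$ both in the global table and in the view of $b$.

(ii) From round $t_0$ on, only counting agents bid on $R_1,\dots,R_\ell$ or $E$.

(iii) In the view of each numbered bid, every object for which (3) gives the bidder no cost has charge above $Y$. For $k>\ell$ the view shows $y_k\ge c_k$, and from bid number $2^\ell-1$ on it shows $y_k>Y$.

Then there are exactly $2^{\ell+1}-1$ numbered bids. Each one after the first is placed when its bidder hears of the previous one. The last is on $E$ and the others are on $R_1,\dots,R_\ell$.

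*Proof:* Let $N_k(s)$ be the least odd multiple of $2^{k-1}$ that is at least $s$, and let $e_k=\ell-k+2<U$. We group the bids into steps of two. We claim that before step $s$, for $1\le s\le2^\ell$, each $o_k$ with $k\le\ell$ has the highest bid on $R_k$, and
$$\begin{cases} N_k(s)U\le y_k\le N_k(s)U+e_k & \text{if } N_k(s)<2^\ell,\\ y_k>Y&\text{otherwise,}\end{cases}\tag{4}$$
both globally and in the view of $b$. For $s=1$ this follows from (i).

Let $s<2^\ell$. Exactly one $k\le \ell$ has $N_k(s)=s$. The level of $R_k$ is below $(s+1)U$, while every other object has charge at least $(s+1)U$ for $b$. So $b$ bids on $R_k$ and outranks $o_k$.

Consider the view in which $o_k$ learns this. It dominates the view of $b$, so it satisfies (4) for the other indices up to $\ell$. Let $\omega$ be the smallest charge to $o_k$ of an object other than $R_k$. It is attained at $E$ or at some $R_l$ with $l>k$, and these objects cost the same for $b$ and $o_k$. Hence $b$ raised $y_k$ to at most $\omega+1$. The charge of $R_k$ to $o_k$ is then at most $\omega+1-c_k<\omega$. So $o_k$ takes $R_k$ back, at level $\omega+c_k+1$.

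Put $s'=s+2^{k-1}$, the first multiple of $2^k$ after $s$. Then $N_l(s)\ge s'$ for all $l>k$. There are two cases.

- If $s'<2^\ell$, then $s'=N_l(s)$ for some $k<l\le\ell$. Thus $s'U\le\omega\le s'U+e_{k+1}$. The new level lies between $(s+2^k)U$ and $(s+2^k)U+e_k$, and $N_k(s+1)=s+2^k<2^\ell$.
- If $s'=2^\ell$, then $s\ge2^{\ell-1}$. By (4) and (iii), all levels $y_l$ with $l>k$ exceed $Y$, so $\omega=Y$. The new level exceeds $Y$, and $N_k(s+1)>2^\ell$.

In both cases the claim holds for $s+1$ when $b$ hears the reply. At $s=2^\ell$ all levels exceed $Y$, so $b$ bids on $E$ and displaces nobody. ■

Since the proof follows the execution, it also applies up to any round through which the hypotheses hold.

### B. The Instance

Let $G\ne H$ be networks on $n\ge14$ agents. Some agent $v$ has different in-neighbors in the two. Name the networks $G^+$ and $G^-$ so that some agent $w$ is an in-neighbor of $v$ in $G^+$ but not in $G^-$. Let $u$ be any in-neighbor of $v$ in $G^-$. Then
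$$d_{G^+}(w,v)\le d_{G^+}(u,v),\qquad d_{G^-}(u,v)<d_{G^-}(w,v). \tag{5}$$
Set $(x,q)=(u,w)$ if $H=G^+$, and $(x,q)=(w,u)$ otherwise. Agent $x$ will perform the sweep.

Let $m=n-4$. Call the remaining agents $b,o_1,\dots,o_m$, numbered so that $o_m$ maximizes $d_H(o_k,x)$. Put
$$\mu=\lceil\log_2(2nD_H)\rceil,\quad \eta=\frac1{4n},\quad L=2Y,\quad \kappa_u=L+1,\quad \kappa_w=\frac32 .$$
For $n\ge14$ we have $2n(n-1)\le2^{n-5}$, and so $\mu<m$.

The objects are $R_1,\dots,R_m,E,A,B,F$. We call $A$ the *home* of $u$ and $B$ the home of $w$. Use the costs (3) with $h_k=c_k$, together with
$$\begin{aligned}
&C(b,A)=0,\quad C(o_k,A)=\eta,\quad C(v,A)=0,\quad C(v,B)=L,\\
&C(u,A)=C(w,B)=0,\quad C(q,F)=\kappa_q,\\
&C(x,R_k)=\kappa_x+2(m-k)\eta\qquad(\mu<k\le m).
\end{aligned}$$
All other costs are $5Y$. In every bid below, the bidder has two listed objects with charges under $5Y$, so these other costs play no role.

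In round 0, each $o_k$ bids $1+\eta$ on $R_k$, and $w$ bids $5/2$ on $B$. Agents $b$, $v$ and $u$ bid $U+1$, $L+1$ and $L+2$, respectively, on $A$. Only $b$ and $v$ lose.

Agent $b$ bids again in a round $t_0$ between 1 and the diameter. From then on it sees a price above $Y$ on $A$. By Lemma 1(b), so does every owner that it displaces. Hypothesis (i) holds at $t_0$ for each $R_k$ that has received no second bid, whether or not $b$ has heard the first.

### C. The Race and the Sweep

*Lemma 3:* The second bid of $v$ is on the home of $q$ in $G$ and on the home of $x$ in $H$. It exceeds that agent's first bid by $1/2$ or $3/2$.

*Proof:* Only the bid of $u$ outranks the first bid of $v$, so $v$ bids again in round $d(u,v)$. By (5), it has then heard the bid of $w$ in $G^+$ but not in $G^-$.

In $G^+$, its charges for $A$ and $B$ are $L+2$ and $L+5/2$, so it bids $L+7/2$ on $A$. In $G^-$, they are $L+2$ and $L$, so it bids 3 on $B$. ■

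*Lemma 4:* $T_G\ge2^{n-3}$.

*Proof:* When $q$ is displaced, its home has charge above $\kappa_q$. It therefore takes $F$ and displaces nobody. Agents $u,v,w$ stay silent from then on unless a counting agent bids on one of their objects. Lemma 2 applies with $\ell=m$ and shows that none does. Its $2^{m+1}-1$ bids occupy distinct rounds after round 0. ■

*Lemma 5:* $T_H\le8nD_H^2$.

*Proof:* Write $D=D_H$ and take $\ell=\mu$. We first describe the sweep under the assumption that, while it lasts, the counting agents bid only on $R_1,\dots,R_\mu$.

When $x$ is displaced, the charge of its home lies in $[\kappa_x+3/2,\ \kappa_x+5/2]$. An object $R_k$ with $k>\mu$ that still carries only its first bid has charge at most
$$\kappa_x+2(m-k)\eta+1+\eta<\kappa_x+3/2-2\eta .$$
We claim that for $k=m,m-1,\dots,\mu+1$ in turn, $x$ outbids $o_k$ on $R_k$, and $o_k$ takes $R_k$ back at price $Y+1$.

Consider the first turn. If $x$ has heard the first bid of $o_m$, then it has heard those of all the owners, by the choice of $o_m$. Otherwise it sees price 0 on $R_m$. Either way, $R_m$ is its cheapest object by a margin of at least $2\eta$.

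In each later turn, $x$ has heard from $o_m$ and hence from every owner. It sees price $Y+1$ on the swept objects and price $1+\eta$ on those still to be swept. So $R_k$ is again cheapest by at least $2\eta$.

In every turn, the bid of $x$ is thus at least $1+2\eta$ and outranks $o_k$. It is at most $7/2$, because the home of $x$ is an alternative. By Lemma 1(b), $o_k$ sees charges above $Y$ on $A$ and on all $R_l$ with $l>k$. Its second cheapest object is $E$, so it bids $Y+1$ on $R_k$. This proves the claim.

After the sweep, $x$ bids $\kappa_x+Y+2$ on its home and displaces $v$. If $x=u$, then $v$ bids $Y+4$ on $B$. If $x=w$, then $v$ bids $L+Y+9/2$ on $A$. In both cases $v$ displaces $q$, which takes $F$.

Counting from the second bid of $v$, this chain has $2(m-\mu)+4\le2n-6$ bids. The first is placed by round $D$, and each of the others within $D$ rounds of its predecessor. So the outcome is known to all agents by round $(2n-5)D\le2^\mu-1$.

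Bid number $j$ of the counter cannot precede round $j$. Hence the sweep is over and known before bid number $2^\mu-1$, as (iii) requires. Until then, Lemma 2 confines the counting agents to $R_1,\dots,R_\mu$, as the sweep requires. Induction on the rounds therefore establishes both descriptions together.

The last bid of the counter occurs by round $(2^{\mu+1}-1)D$. Since $2^\mu<4nD$, we get $T_H\le2^{\mu+1}D\le8nD^2$. ■

Lemmas 4 and 5 give the separation.

*Theorem 1:* Let $G\ne H$ be networks on the same $n\ge14$ agents, and let $\epsilon>0$. There is a cost matrix with range $O(n2^n\epsilon)$ for which $T_G\ge2^{n-3}$ and $T_H\le8nD_H^2$.

*Remark 1:* One may take $G$ to be $H$ with any one link added, or to be the complete graph. An exponential range is necessary, because $T_G$ is bounded by a polynomial in $n$ and the ratio of the range to ϵ [3].

## V. ANALYSIS OF THE WORST CASE

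We now show that the base 2 cannot be increased. Let $C$ and ϵ be arbitrary, and define
$$\Phi_j(p)=\max\Big\{p_j,\ \max_i\varphi_{ij}(p)\Big\}.$$
The map $\Phi$ is nondecreasing and commutes with adding a constant. Apart from signs and the term $p_j$, it is the Shapley operator used for tropical linear systems in [10], [11].

Let $S=T_H$, and let $z[s]$ be the global prices of the execution on $H$. A bid in round $s$ is computed from prices at most $z[s]$, so
$$z[0]=0,\qquad z[s+1]\le\Phi(z[s])+\epsilon. \tag{6}$$
In the rest of this section, bids, views and the prices $p[t]$ refer to the execution on $G$, and $D=D_G$.

The first lemma is an alternating-path comparison in the spirit of [12].

*Lemma 6:* If a bid on $j$ is placed from a view with prices $\beta$, then $\beta_j\le z_j[S]+2n\epsilon$.

*Proof:* Let $\sigma(k)$ be the final object of agent $k$ on $H$, and put $\delta=\beta-z[S]$. Suppose that, at prices $\beta$, the charge of $l$ to $k$ is within ϵ of the smallest. Adding this inequality to (2) for the final table on $H$ gives
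$$\delta_l\le\delta_{\sigma(k)}+2\epsilon .$$

Apply this first to the bidder $k_1$ and the object $j$. Whenever the view shows a bid of an agent $k_{a+1}$ on $\sigma(k_a)$, apply it to that agent and object, as (2) allows. The view contains no bid of $k_1$ and at most one bid of any other agent, so no agent repeats. After at most $n$ applications we reach an empty entry, where $\delta\le0$. ■

A *window* is an interval of rounds $[a,a']\subseteq[0,T_G-1]$, and its *core* is $[a+D,a'-D]$. The window is *closed* if it contains a bid and every agent that bids in it bids at least twice in its core.

Closed windows are found by the halving argument used for conflict-free colorings of intervals [13]. This is the only source of the exponential factor.

*Lemma 7:* Every window of $3\cdot2^nD$ rounds contains a closed window.

*Proof:* Let $M_0=D$ and $M_k=2M_{k-1}+2D$, so that $M_k=(3\cdot2^k-2)D$. We show that a window of at least $M_k$ rounds in which at most $k$ agents bid contains a closed window. For $k=0$ there is no such window, by Lemma 1(d).

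Let $k\ge1$, and suppose that the window is not itself closed. It contains a bid, so one of its bidders bids at most once in the core. The core has at least $2M_{k-1}$ rounds, and hence it has $M_{k-1}$ consecutive rounds in which that agent is silent. At most $k-1$ agents bid in those rounds, and the induction hypothesis applies. ■

The next lemma says that a closed window achieves, up to ϵ, as much as one application of $\Phi$. To make this true, we first raise the prices of the objects held by silent agents.

*Lemma 8:* Let $[a,a']$ be closed, and put $p=p[a]$ and $p'=p[a'-D+1]$. There is a vector $\bar p\ge p$ such that $\bar p_j=p_j$ whenever $p'_j>p_j$, and
$$\Phi(\bar p)\le\max\{\bar p+\epsilon,\ p'\}. \tag{7}$$

*Proof:* Call an agent *idle* if it does not bid in the window. The latest bid of an idle agent was placed before round $a$ and is still in its view in round $a'$. That view dominates the global table at time $a'-D+1$. So the bid is in the global table at both time $a$ and time $a'-D+1$.

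Let $J$ be the set of objects held by idle agents, and let $i(j)$ be the holder of $j\in J$. Then $p'_j=p_j$ on $J$. Since some agent bids in the window, some object $j_0$ lies outside $J$.

Starting from $p$, iterate the map that keeps the coordinates outside $J$ fixed and replaces coordinate $j\in J$ of a vector $\xi$ by $\max\{p_j,\varphi_{i(j)j}(\xi)\}$. The iterates are nondecreasing. They are bounded, as one sees by taking $l=j_0$ in (1). Their limit $\bar p$ equals $p$ outside $J$ and satisfies
$$\bar p_j=\max\{p_j,\ \varphi_{i(j)j}(\bar p)\}\qquad(j\in J).$$
It remains to bound the contribution of each agent to $\Phi(\bar p)$.

*Idle agents.* Let $i=i(j)$. By (2), $p_j\le\varphi_{ij}(p)+\epsilon$, and therefore
$$\varphi_{ij}(\bar p)\le\bar p_j\le\varphi_{ij}(\bar p)+\epsilon .$$
For $l\ne j$, the second inequality gives
$$\varphi_{il}(\bar p)\le C(i,j)+\bar p_j-C(i,l)\le\bar p_l+\epsilon .$$

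*Other agents.* Such an agent $i$ places two bids in the core. Their views have prices $\beta,\beta'$ with $p\le\beta\le\beta'\le p'$, and each bid is at most the corresponding entry of $p'$. Fix any object $j$. We show that $\varphi_{ij}(\bar p)\le p'_j$.

Suppose first that one of the two bids is on some $l\ne j$, and let $\gamma$ be the prices in its view. Then $p'_l>p_l$, so $\bar p_l=p_l\le\gamma_l$. Since $l$ has the smallest charge at $\gamma$,
$$\varphi_{ij}(\bar p)\le C(i,l)+\gamma_l-C(i,j)\le\gamma_j\le p'_j .$$

Suppose instead that both bids are on $j$, and let $l$ attain the minimum in $\varphi_{ij}(\beta)$. Then
$$\varphi_{ij}(\beta)+\epsilon\le\beta'_j\le\varphi_{ij}(\beta')\le C(i,l)+\beta'_l-C(i,j).$$
This forces $\beta'_l\ge\beta_l+\epsilon$. Again $p'_l>p_l$, so $\bar p_l=p_l\le\beta_l$. Hence $\varphi_{ij}(\bar p)\le\varphi_{ij}(\beta)\le p'_j$. ■

*Lemma 9:* There are at most $n(3S+2n+1)$ pairwise disjoint closed windows.

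*Proof:* Give each object $j$ the *marks*
$$z_j[s]-2s\epsilon\quad(1\le s\le S),\qquad z_j[S]+k\epsilon\quad(-2S<k\le2n+1),$$
where $s$ and $k$ are integers. With $p,p'$ as in Lemma 8, a closed window *crosses* a mark $\theta$ of $j$ if $p_j<\theta\le p'_j$. Disjoint windows cannot cross the same mark, so it suffices to show that each closed window crosses one.

Suppose that some closed window crosses none. We claim that $z[s]-2s\epsilon\le\bar p$ for $0\le s\le S$. This holds for $s=0$. If it holds for some $s<S$, then (6) and (7) give
$$z[s+1]-2(s+1)\epsilon\le\Phi(\bar p)-\epsilon\le\max\{\bar p,p'\}.$$
Coordinate $j$ of the left side is a mark of $j$. If it is at most $p'_j$, then it is at most $p_j\le\bar p_j$, because it is not crossed. This proves the claim.

Now take a bid in the core, say on $j$. Its view dominates $p$, so $p'_j\ge p_j+\epsilon$ and $\bar p_j=p_j$. The claim and Lemma 6 yield
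$$z_j[S]-2S\epsilon\le p_j\le z_j[S]+2n\epsilon .$$
Thus $(p_j,p_j+\epsilon]$ contains a mark of the second kind, which is a contradiction. ■

We can now compare the two executions.

*Theorem 2:* For any networks $G,H$ on the same $n\ge2$ agents, any cost matrix and any $\epsilon>0$,
$$T_G\le9n2^nD_G\,(T_H+n).$$
If $n\ge14$ and $G\ne H$, then
$$\frac{2^n}{64n^3}\le\Gamma(G,H)\le9n^32^n .$$

*Proof:* Cut the execution on $G$ into blocks of $3\cdot2^nD$ rounds. By Lemmas 7 and 9,
$$T_G\le3\cdot2^nD\,\big(n(3S+2n+1)+1\big)\le9n2^nD\,(S+n).$$
The bounds on $\Gamma$ follow from this inequality and Theorem 1, because $T_H\ge1$ and both diameters are at most $n-1$. ■

*Remark 2:* For a fixed cost matrix, the convergence time has the same order of growth as $\epsilon\to0$ on every network. A price war whose length is unbounded in this limit cannot be avoided by rewiring the agents.

*Remark 3:* The proof of the first inequality uses only that tables are merged whole and that each bid, or a higher one on the same object, reaches every agent within $D$ rounds. It therefore also holds under delays and switching graphs with this property, with $D$ in place of $D_G$.

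## VI. EXAMPLE

In the dispatch problem of [4], the agents are mobile sensors, the objects are failed sensors, and the costs are Euclidean distances. We show that an exponential gap already occurs there, between the two graphs tested in [4].

*Theorem 3:* For every $n\ge4$ there is a planar dispatch problem with $n$ mobile and $n$ failed sensors for which, with $\epsilon=1$, bidding lasts exactly $n$ rounds on a directed cycle and exactly $2^{n-2}+1$ rounds on the complete graph.

*Proof:* We first analyze a cost matrix and then approximate it by distances.

Let $m=n-2$, and take the costs (3) with $h_k=0$. Add an agent $g$ and an object $A$. Every agent has cost $-Y$ for $A$ and cost $Y$ for $E$. The remaining costs may be any numbers that are at least $2Y$, since they never give one of a bidder's two smallest charges.

In round 0, every agent bids on $A$. The prices are $Y-c_k+1$ for $o_k$, $Y+1$ for $b$, and $2Y+1$ for $g$. An agent that has heard from $g$ sees the charge $Y+1$ on $A$.

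*The cycle.* Let information flow along $g\to o_m\to\dots\to o_1\to b\to g$. The first bids increase from $o_m$ to $b$, so each of these agents is displaced only when the bid of $g$ arrives. Agent $o_k$ receives it in round $m-k+1$, together with the second bids of $o_{k+1},\dots,o_m$. By downward induction on $k$, it bids $Y+c_k+1$ on $R_k$. In round $m+1$, agent $b$ sees all levels above $Y$ and takes $E$. Thus $T=m+2=n$.

*The complete graph.* All agents except $g$ bid again in round 1, each unaware of the other bids of that round. For $k<m$, agent $o_k$ bids $c_k+1$ on $R_k$, while $o_m$ bids $Y+c_m+1$ on $R_m$. Agent $b$ bids 1 on some $R_k$ and loses. Lemma 2 now applies with $t_0=2$ and $\ell=m-1$. Its $2^m-1$ bids occupy consecutive rounds, so $T=2^m+1$.

*Stability.* In both executions, bids on the same object have distinct prices. Each bidder also has a unique cheapest object, except for $b$ in round 1 on the complete graph. That bid is outranked in every view of round 2, whichever $R_k$ is chosen. Bid prices are continuous in the costs and there are finitely many bids. Hence both values of $T$ survive sufficiently small changes in the costs. They are also unchanged when a constant is added to all the costs of one agent.

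*Placement.* Let $\theta_k=\tau^k$ with $0<\tau<1$, and use polar coordinates. Put $R_k$ at $(\Lambda,\theta_k)$, $E$ at $(\Lambda+Y,0)$ and $A$ at $(\Lambda-Y,0)$. Put $b$ at the origin, and put
$$o_k\ \text{ at }\ \Big(\frac{c_k}{1-\cos\theta_k},\ \theta_k\Big),\qquad g\ \text{ at }\ \Big(\frac{3Y}{1-\cos\theta_m},\ 0\Big).$$
As $\Lambda\to\infty$, the distance from $(\rho,\psi)$ to $(\Lambda+h,\theta)$ is
$$(\Lambda-\rho)+h+\rho\,(1-\cos(\theta-\psi))+o(1).$$
Subtract $\Lambda-\rho$ from the costs of each agent, and a further $c_k$ from those of $o_k$. The limiting costs of $b$ and $g$ are then as required, and so are those of $o_k$ for $A$, $E$ and $R_k$. The limiting cost of $R_l$ to $o_k$ is
$$c_k\left(\frac{1-\cos(\theta_l-\theta_k)}{1-\cos\theta_k}-1\right).$$
As $\tau\to0$, this tends to 0 for $l>k$ and to $+\infty$ for $l<k$. Choosing $\tau$ small and then $\Lambda$ large completes the proof. ■

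For $n=15$, the size simulated in [4], bidding lasts 15 rounds on the cycle and 8193 rounds on the complete graph. The cycle is faster because it makes each owner wait for the prices on which its own bid depends. The placement uses widely separated length scales, and we make no claim about typical deployments.

## VII. CONCLUSIONS AND FUTURE WORK

We compared executions of the auction-based consensus protocol on one instance over different networks. For every ordered pair of distinct networks on $n\ge14$ agents, the worst-case ratio of convergence times is $2^n$ up to polynomial factors. Shorter distances therefore do not guarantee faster convergence, even for planar sensor dispatch. On the other hand, the factor lost through a poor choice of network is bounded independently of the costs and of ϵ.

It remains to find the exact polynomial factor in $\Gamma(G,H)$ and how it depends on the two graphs. We also do not know whether every pair of networks can be separated by a planar instance.

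## REFERENCES

[1] D. P. Bertsekas, "The auction algorithm: a distributed relaxation method for the assignment problem," *Annals of Operations Research*, vol. 14, pp. 105–123, 1988.

[2] D. P. Bertsekas and D. A. Castañon, "Parallel synchronous and asynchronous implementations of the auction algorithm," *Parallel Computing*, vol. 17, pp. 707–732, 1991.

[3] M. M. Zavlanos, L. Spesivtsev, and G. J. Pappas, "A distributed auction algorithm for the assignment problem," in *IEEE Conference on Decision and Control*, 2008.

[4] T. Wongpiromsarn, K. You, and L. Xie, "A consensus approach to the assignment problem: Application to mobile sensor dispatch," in *IEEE International Conference on Control and Automation*, 2010.

[5] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

[6] L. Ballotta and V. Gupta, "Faster consensus via a sparser controller," arXiv:2302.01021, 2023.

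[7] D. P. Bertsekas, "New auction algorithms for the assignment problem and extensions," arXiv:2310.03159, 2023.

[8] D. B. Johnson, "A note on Dijkstra's shortest path algorithm," *Journal of the ACM*, vol. 20, no. 3, pp. 385–388, 1973.

[9] N. A. Lynch, *Distributed Algorithms*. Morgan Kaufmann, 1996.

[10] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," *International Journal of Algebra and Computation*, vol. 22, no. 1, 2012.

[11] M. Akian, S. Gaubert, Y. Qi, and O. Saadi, "Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria," arXiv:2106.01930, 2021.

[12] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, vol. 94, no. 4, pp. 863–872, 1986.

[13] G. Even, Z. Lotker, D. Ron, and S. Smorodinsky, "Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks," *SIAM Journal on Computing*, vol. 33, no. 1, pp. 94–136, 2003.
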